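# Overfitted Bayesian Mixtures on the Stiefel Manifold and Other Compact Orbits: The Cost of Many Surplus Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian mixture of Matrix Langevin distributions with $L$ surplus components is analyzed. The analysis applies to the linear exponential family on any connected orbit of a compact group acting irreducibly, and so also covers von Mises–Fisher and matrix Bingham mixtures. The $N$ observations come from a fixed finite mixture and the weights have a symmetric Dirichlet($\alpha$) prior. The component prior has a finite mean, and a density bounded above and below near the true parameters. To leading order, the surplus components lower the log marginal likelihood by $\frac12\min\{L\alpha,\Lambda(L)\}\log N$, where $\Lambda$ is given explicitly by the Hilbert function of the sample space. This formula is proved for all large $L$ on spheres, and for a set of $L$ of density one in general. For these $L$, the posterior empties the surplus components if $\alpha<\Lambda(L)/L$, and uses all of them to split one true cluster if $\alpha>\Lambda(L)/L$. For fixed $\alpha$ the cost grows only like $L^{D/(D+1)}$, where $D$ is the dimension of the sample space. The usual rule that $\alpha<d/2$ empties surplus $d$-parameter components at nearly the root-$N$ rate fails for every $L>d$.

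**Keywords:** Matrix Langevin mixture model, marginal likelihood, learning coefficient, Hilbert function, Stiefel manifold.

## 1 Introduction

Unit vectors, orthonormal frames and subspaces are routinely clustered with finite mixtures of exponential families. On the Stiefel manifold the standard component is the Matrix Langevin ($\mathcal{ML}$) distribution (Downs, 1972; Khatri and Mardia, 1977). Lin, Rao and Dunson (2017) studied nonparametric mixtures of it. Sengupta et al. (2017) developed conjugate priors, a Gibbs sampler and a consistency theory for finite mixtures. They chose the number of clusters by a deviance criterion and found that every wrong choice in their simulations was an overestimate. As a next step they proposed a prior on that number. This raises two questions. How much marginal likelihood does a surplus cluster cost, and what does the posterior do with it?

Singular learning theory (Watanabe, 2009) expresses the first answer through a birational invariant, the learning coefficient. This number is also the input to the singular BIC of Drton and Plummer (2017). It is hard to compute. For example, Yamazaki and Kaji (2013) and Watanabe and Watanabe (2022) obtain exact values for Bernoulli and multinomial mixtures with one surplus component. We know of no published value for overfitted directional mixtures with unknown concentrations.

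The closest work on the second question is Rousseau and Mengersen (2011). Under a strong identifiability condition, they show that the surplus weights are at most $N^{-1/2+o(1)}$ whenever $\alpha<d/2$, however many surplus components there are. This is the basis of sparse finite mixtures (Malsiner-Walli, Frühwirth-Schnatter and Grün, 2016). Directional kernels are not strongly identifiable: since $|X|$ is constant, $\exp\langle F,X\rangle$ solves a Helmholtz equation in $F$. Ho and Nguyen (2016) showed that the analogous heat equation slows maximum likelihood in Gaussian mixtures. Their rates are decided by whether certain moment equations have a solution. The posterior depends on the volume of all approximate solutions.

Our contribution is to compute the order of this volume. For a fixed true mixture and the priors of Section 3.1, we obtain three results.

1. The rule $\alpha<d/2$ fails as soon as $L>d$ (Theorem 1).
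2. For all large $L$ on spheres, and for a set of $L$ of density one on every sample space of Definition 1, we find the exact learning coefficient, the exact critical value of $\alpha$, and the behavior of the posterior on both sides of it (Theorem 3).
3. As $L\to\infty$ through all integers, the critical value is asymptotic to an explicit multiple of $L^{-1/(D+1)}$ (Theorem 4). No fixed $\alpha$ gives root-$N$ emptying for all $L$.

Section 2 develops the algebra of the sample space. Section 3 presents the model and reduces both questions to prior mass. Section 4 proves the main estimate, Section 5 derives the statistical conclusions, and Section 6 lists open questions.

**Notational Convention**

- $\mathcal V_{n,p}$ = the Stiefel manifold $\{X\in\mathbb R^{n\times p}:X^TX=I_p\}$.
- $|\cdot|$ = Euclidean norm of a vector, or volume of a set. $\|\cdot\|_2$ = matrix operator norm.
- $\mathbb B$ = closed unit ball of $\mathbb R^d$, and $e_F(X)=\exp\langle F,X\rangle$.
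- $\|\cdot\|_A$ = the norm whose unit ball is the symmetric convex body $A$.
- $x^\pm=\max(\pm x,0)$.
- Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all fixed quantities, including $L$. They never depend on $N$, $\epsilon$ or the fitted parameters.

## 2 $\mathcal{ML}$ distribution and its sample space

**Definition 1.** Let $G\subset O(d)$, $d\ge2$, be a compact group acting irreducibly on $\mathbb R^d$. A *sample space* is a connected nonzero orbit $\mathcal V$ of $G$. Let $D$ be its dimension and $\mu$ its invariant probability measure. The component densities with respect to $\mu$ are
$$f_F=e_F/z(F),\qquad z(F)=\int e_F\,d\mu,\qquad F\in\mathbb R^d .$$

Taking $G=O(n)\times O(p)$ and $\mathcal V=\mathcal V_{n,p}$ with $p<n$ gives the $\mathcal{ML}$ distribution. Here $d=np$, $D=np-p(p+1)/2$ and $z(F)={}_0F_1(n/2;F^TF/4)$. The case $p=1$ is the von Mises–Fisher distribution on the sphere. The definition also covers the matrix Fisher distribution on $SO(n)$ for $n\geq3$. Conjugation on traceless symmetric matrices gives the Bingham and matrix Bingham distributions.

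Let $\mathcal P_j$ be the space of functions on $\mathcal V$ given by polynomials of degree at most $j$. Put
$$R_j=\mathcal P_j/\mathcal P_{j-1},\qquad h_j=\dim R_j .$$
The graded algebra $R=\bigoplus_jR_j$ is generated by $R_1$. Since $\mathcal V$ is a real algebraic set of dimension $D$, its Hilbert function satisfies $h_j\sim h_*j^{D-1}$ for some $h_*>0$.

**Definition 2.** Put $Q_m=\sum_{j=2}^mjh_j$. For $L\ge1$ define the integer $m=m(L)\ge2$ and the number $t=t(L)\in(0,1]$ by $Ld=Q_{m-1}+t\,m\,h_m$. Set
$$\Lambda(L)=\sum_{j=2}^{m-1}h_j+t\,h_m,\qquad \alpha_L=\frac{\Lambda(L)}L. \tag{1}$$
For $0<\delta<1/2$, call $L$ *$\delta$-regular* if $\delta\le t\le1-\delta$. If $\mathcal V$ is a whole sphere of $\mathbb R^d$, every $L$ is called $\delta$-regular.

As a function of real $L$, $\Lambda$ is concave and piecewise linear with slope $d/m$. Hence $\alpha_L=d/2$ while $m=2$, and $\alpha_L$ decreases strictly afterwards. As $L\to\infty$, $L$ has order $m^{D+1}$, $\alpha_L$ has order $1/m$, and
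$$\Lambda(L)\sim\frac{h_*}{D}\left(\frac{(D+1)\,dL}{h_*}\right)^{D/(D+1)}. \tag{2}$$

| Sample space | $h_j$ for $j\ge1$ | Growth of $\Lambda(L)$ |
|---|---|---|
| circle | $2$ | $(8L)^{1/2}$ |
| sphere in $\mathbb R^3$ | $2j+1$ | $(9L/2)^{2/3}$ |
| $\mathcal V_{3,2}$ | $4j^2+2$ | $\frac43(6L)^{3/4}$ |

For the last row, the three quadrics $X^TX=0$ define a cone of codimension three in $\mathbb C^{3\times2}$. They form a regular sequence, so $\sum h_ju^j=(1-u^2)^3/(1-u)^6$.

### 2.1 Properties of the algebra $R$

**Lemma 1.** For $v\ne0$, let $\ell_v\in R_1$ be the class of $\langle v,X\rangle$.

(a) $\ell_v^j\ne0$ for all $j$. In particular $h_1=d$.

(b) There is $k_0$, depending only on $\mathcal V$, such that multiplication by $\ell_v^j$ on $R_k$ has rank at least $h_k/d$ for all $j$ and all $k\ge k_0$.

**Proof of Lemma 1.** By irreducibility, some $G$-translates $v_1,\dots,v_d$ of $v$ form a basis, so the $\ell_{v_i}$ generate $R$. The group acts on $R$ by graded automorphisms. If $\ell_v$ were nilpotent, then all the generators would be nilpotent and $R$ would be finite dimensional. This proves (a).

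The elements killed by some power of $\bigoplus_{j\geq1}R_j$ form a finitely generated ideal. This ideal is therefore finite dimensional, and vanishes in all degrees $k\ge k_0$. In those degrees the $d$ multiplication maps by $\ell_{v_i}^j$ have no common kernel. They have equal ranks, which gives (b). ∎

For an invertible $d\times d$ matrix $T$ write
$$s=\|T\|_2,\qquad \bar s=|\det T|^{1/d},\qquad \kappa=(s/\bar s)^d,\qquad \rho=s/\kappa. \tag{3}$$
The least singular value $s_{\min}$ of $T$ is at least $\rho$. Regard $R_j$ as a quotient of $\mathrm{Sym}^j\mathbb R^d$, with the quotient norm. Let $s_{j,1},\dots,s_{j,h_j}$ be the singular values of $\mathrm{Sym}^jT$ followed by the quotient map. This composite sends a form $q$ to the class of $q(T^TX)$.

**Lemma 2.** There is $c>0$, depending only on $\mathcal V$, such that the following hold. The implied constants may depend on $j$ but not on $T$.

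(a) $\prod_ks_{j,k}\ge\bar s^{\,jh_j}$.

(b) For large $j$, at least $cj^{D-1}$ of the $s_{j,k}$ are $\gtrsim\bar s^{\,j}\kappa^{j/(2d)}$.

(c) If $\mathcal V$ is a sphere and $j$ is large, then $\prod_ks_{j,k}\gtrsim\bar s^{\,jh_j}\kappa^{cj^D}$.

**Proof of Lemma 2.** (a) This is a minimal vector argument in the manner of Kempf and Ness (1979). Let $P$ be the orthogonal projection onto the complement of the kernel of the quotient map. Let $S=\log(TT^T)$, and let $S_j$ be its action on $\mathrm{Sym}^j\mathbb R^d$ as a derivation. Jensen's inequality, applied in an eigenbasis of $Pe^{S_j}P$, gives
$$\prod_ks_{j,k}^2\ge\exp\operatorname{tr}(PS_j).$$
The functional $S\mapsto\operatorname{tr}(PS_j)$ on symmetric matrices is $G$-invariant, so by irreducibility it is a multiple of the trace. Taking $S=I$ shows that the multiple is $jh_j/d$.

(b) Let $v$ be a leading unit left singular vector of $T$, and let $k=\lfloor j/(2d)\rfloor$. The image of the unit ball contains a constant multiple of $s^{j-k}\rho^k\ell_v^{j-k}$ times the unit ball of $R_k$. By Lemma 1(b) and compactness, multiplication by $\ell_v^{j-k}$ has at least $h_k/d$ singular values that are bounded below uniformly in $v$. Finally, $s^{j-k}\rho^k=\bar s^{\,j}\kappa^{j/d-k}$.

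(c) Here $R=\mathbb R[X]/(|X|^2)$. Use the left singular vectors of $T$ as coordinates, with $X_d$ corresponding to $s_{\min}$. The monomials of degree $j$ that have degree at most one in $X_d$ form a basis of $R_j$. In their product, $X_d$ has some exponent $b\le h_j$ and every other variable has exponent $a=(jh_j-b)/(d-1)$. Therefore
$$\prod_ks_{j,k}\gtrsim\bar s^{\,jh_j}(\bar s/s_{\min})^{a-b}.$$
Now use $a-b\ge(j-d)h_j/(d-1)$ and $\bar s/s_{\min}\ge\kappa^{1/d^2}$. ∎

### 2.2 Properties of exponential sums

Part (a) of the next lemma uses the standard form argument of Watanabe (2009, Chapter 6). Part (b) is a version, with polynomial coefficients, of the identifiability theorem of Kent (1983).

**Lemma 3.** (a) Consider a sequence of nonzero functions $g=\sum_{i=1}^ka_ie_{F_i}$ on $\mathcal V$, with $k$ fixed, the $a_i$ bounded and every $F_i\to F$. Along a subsequence, $g/\|g\|_{L^2}$ converges in $L^2(\mu)$ to $qe_F$ for a polynomial $q$.

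(b) If $\sum_iq_ie_{F_i}=0$ on $\mathcal V$, with polynomials $q_i$ and distinct $F_i$, then every $q_i$ vanishes on $\mathcal V$.

**Proof of Lemma 3.** (a) We may assume that the $a_i$ converge. The function $\|g\|_{L^2}^2$ is analytic in the parameters. By Hironaka's theorem there is a proper analytic surjection onto a neighborhood of their limit, after which this function is locally a monomial $u^{2\mathbf k}$ times a positive function. Lift the sequence and pass to a subsequence converging to the origin of such a chart.

The $L^2$-valued analytic function $g(u)$ is $O(|u^{\mathbf k}|)$, so its Taylor series is divisible by $u^{\mathbf k}$. Hence $g(u)/u^{\mathbf k}$ converges to the Taylor coefficient of index $\mathbf k$. This coefficient is nonzero, and by the chain rule it is a polynomial times $e_F$.

(b) Suppose that $q_1\not\equiv0$ on $\mathcal V$. By Lemma 1(a), connectedness and analyticity, there are $X_0\in\mathcal V$ and $\Omega$ in the Lie algebra of $G$ such that $q_1(X_0)\ne0$ and $\langle F_i-F_j,\Omega X_0\rangle\ne0$ for all $i\ne j$. Generators of circle subgroups are dense, so we may take $\Omega$ to be one.

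On the resulting circle through $X_0$, the relation becomes a nontrivial identity $\sum r_i(u)e^{P_i(u)}=0$ in a complex variable $u$. The $r_i$ are rational, and the $P_i$ are Laurent polynomials with nonconstant differences. Take such an identity with the fewest terms, divide by one term and differentiate. No other term disappears, because $e^{P_i-P_j}$ is not rational. This gives a shorter identity, a contradiction. ∎

## 3 Bayesian framework for overfitted mixtures

### 3.1 Mixture model

The observations $X_1,\dots,X_N$ are independent with the fixed density $f^0=\sum_{a=1}^{C_0}\pi_a^0f_{F_a^0}$, where the $\pi_a^0$ are positive and the $F_a^0$ are distinct. We fit $f=\sum_{c=1}^C\pi_cf_{F_c}$ with $C=C_0+L$. The prior $\Pi$ does not depend on $N$, and throughout it satisfies the following.

- The weights are $\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha>0$, and are independent of the $F_c$.
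- The $F_c$ are i.i.d. with $\mathbb E|F_c|<\infty$. Near each $F_a^0$ they have a Lebesgue density that is bounded and bounded away from zero.

The JMDY priors of Sengupta et al. (2017) with $\|\Psi\|_2<1$, and their proper IMDY priors, qualify if each $F_a^0$ has distinct positive singular values, as that paper assumes. These priors have exponential tails, and the singular value decomposition is a finite smooth covering near such matrices.

Write
$$d_0=C_0(d+1)-1,\qquad \mathcal L_N=\prod_{i\le N}\frac{f(X_i)}{f^0(X_i)},\qquad M_N=\int\mathcal L_N\,d\Pi .$$
Let $\Pi_N$ be the posterior, and let $W$ be the sum of the $L$ smallest weights.

It is convenient to drop the constraint on the weights. Give $\gamma\in(0,2]^C$ the measure $\prod_c\gamma_c^{\alpha-1}d\gamma_c$, and let $\widetilde\Pi$ be its product with the prior of the $F_c$. Polar coordinates give, for $\epsilon\le1/2$,
$$\widetilde\Pi\{(u\pi,F):(\pi,F)\in\mathcal A,\ |u-1|\le\epsilon\}\asymp\epsilon\,\Pi(\mathcal A). \tag{4}$$

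### 3.2 Reduction to prior mass

The first lemma follows the standard argument of Ghosal, Ghosh and van der Vaart (2000).

**Lemma 4.** (a) If $\Pi(\|f-f^0\|_\infty\le\epsilon)\gtrsim\epsilon^{a}$ for small $\epsilon$, then $M_N\ge N^{-a/2-o_P(1)}$.

(b) Let $\epsilon_N=N^{-1/2}\log N$. For any deterministic sets $\mathcal A_N$ and any $K>0$,
$$\int_{\mathcal A_N}\mathcal L_N\,d\Pi=O_P\Big(\Pi\big(\mathcal A_N\cap\{\|f-f^0\|_{L^1}\le\epsilon_N\}\big)+N^{-K}\Big).$$

**Proof of Lemma 4.** (a) Condition the prior on $\|f-f^0\|_\infty\le N^{-1/2}$. Since $f^0$ is bounded below, the average of $\log\mathcal L_N$ under this conditional prior has bounded mean and variance. Apply Jensen's inequality.

(b) The expected integral of $\mathcal L_N$ over a set equals its prior mass. This handles the ball, and also the set $\{\max_c|F_c|>N^K\}$. The remaining densities are covered by $N^{O(1)}$ balls in $L^1$ of radius $\epsilon_N/4$, because $F\mapsto f_F$ is Lipschitz into $L^1$. For each center $f$, apply Hoeffding's inequality to the empirical frequency of $\{f>f^0\}$. Together these give a test whose two error probabilities are smaller than any power of $N$. Markov's inequality finishes the proof. ∎

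Fix a small $r_0>0$. Let $I_a=\{c:|F_c-F_a^0|\le r_0\}$, and let $I_\infty$ contain the other indices.

**Lemma 5.** Uniformly in $\gamma\in(0,2]^C$ and $F_1,\dots,F_C\in\mathbb R^d$,
$$\sum_a\Big\|\sum_{c\in I_a}\gamma_cf_{F_c}-\pi_a^0f_{F_a^0}\Big\|_{L^1}+\sum_{c\in I_\infty}\gamma_c\lesssim\Big\|\sum_c\gamma_cf_{F_c}-f^0\Big\|_{L^1}.$$

**Proof of Lemma 5.** Take a sequence along which the ratio of the left side to the right side tends to infinity. We may assume that every $F_c$ either converges or tends to infinity in a convergent direction. Group the terms of $\sum\gamma_cf_{F_c}-f^0$ by the limits of their parameters, with a single group for infinity. Let $S$ be the sum of the $L^1$ norms of the groups. A group that contains no true component has only positive terms, so $S$ eventually dominates the left side.

Divide by $S$ and pass to a subsequence. By Lemma 3(a), each finite group converges in $L^2$ to a function $q_Fe_F$. The group at infinity converges weakly to a positive measure carried by the maximizers of finitely many nonzero linear functions. By Lemma 1(a) and analyticity this is a $\mu$-null set.

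The limits sum to zero, and their total variations sum to one. But the singular limit must vanish, and then so do the others by Lemma 3(b). ∎

### 3.3 Failure of the rule $\alpha<d/2$

Fix a true component $F_a^0$ and let $\sigma=f_{F_a^0}\,\mu$. Identify $R_j$ with the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j\subset L^2(\sigma)$. For $g\in R_j$ define the homogeneous polynomial
$$\hat g(y)=\frac1{j!}\int g(X)\langle y,X\rangle^j\,d\sigma(X).$$
The map $g\mapsto\hat g$ is injective, since $j$th powers of linear forms span the forms of degree $j$. Each $\hat g$ is harmonic, since $|X|^2$ is constant and $g\perp\mathcal P_{j-2}$.

**Lemma 6.** For small $\epsilon$, $\Pi(\|f-f^0\|_\infty\le\epsilon)\gtrsim\epsilon^{d_0+L\alpha}$. Let $k\ge2$, and suppose that either $L+1\ge2\sum_{j=1}^{k-1}h_j$, or $k=3$ and $L\ge d$. Then also
$$\Pi(\|f-f^0\|_\infty\le\epsilon)\gtrsim\epsilon^{d_0+\Lambda_k},\qquad \Lambda_k=\frac1k\Big(Ld+\sum_{j=2}^{k-1}(k-j)h_j\Big).$$
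For all large $L$ one may take $k=m(L)$, and then $\Lambda_k=\Lambda(L)$.

**Proof of Lemma 6.** For the first bound, match each true component to accuracy $\epsilon$. Give the other components bounded parameters and weights of order $\epsilon$.

For the second bound, split the first true component into $L+1$ pieces. Consider the map
$$\mathcal G_0(w,y)=\Big(\sum_{i=0}^Lw_i\hat g(y_i)-\pi_1^0\hat g(0)\Big)_g ,$$
where $g$ runs through orthonormal bases of $R_0,\dots,R_{k-1}$. We claim that it has a zero, with all $w_i>0$, at which it is a submersion.

A nonzero harmonic polynomial that vanishes at the origin takes both signs on $\mathbb B$. So the origin is interior to the convex hull of the vectors $(\hat g(y))_{g\notin R_0}$, $y\in\mathbb B$. By Steinitz's theorem it is interior to the convex hull of at most $2\sum_{j=1}^{k-1}h_j$ of them. This proves the claim under the first hypothesis, even with $w$ alone varying.

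Under the second hypothesis, put equal masses at the vertices of a centered regular simplex, sharing a vertex among several indices if necessary. Rescaling the weights and applying affine maps to the points varies all moments of degree at most two freely. This again proves the claim.

Now put $r=\epsilon^{1/k}$, $F_i=F_1^0+ry_i$ and $\gamma_i=w_iz(F_i)/z(F_1^0)$. Taylor expansion gives
$$\sum_iw_ie_{ry_i}-\pi_1^0=\sum_{j<k}r^j\mathcal G_{r,j}(w,y)+O(r^k),\qquad\mathcal G_{r,j}\in R_j,$$
where $(\mathcal G_{r,j})_j\to\mathcal G_0$ in $C^1$ as $r\to0$. By the inverse function theorem, the set where $\|\mathcal G_{r,j}\|\le r^{k-j}$ for all $j$ has volume $\gtrsim\prod_{j<k}r^{(k-j)h_j}$ near the zero. Passing from the $y_i$ to the $F_i$ contributes the factor $r^{(L+1)d}$, and the product is $\epsilon^{d+1+\Lambda_k}$. Match each other true component at cost $\epsilon^{d+1}$, and use (4).

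The last assertion holds because $L$ has order $m^{D+1}$, while $\sum_{j<m}h_j$ has order $m^D$. ∎

**Theorem 1.** Suppose that either

(a) $L>d$ and $\alpha>d/3+h_2/(3L)$, or

(b) $L$ is sufficiently large and $\alpha>\alpha_L$.

Then there is $\zeta>0$ such that $\Pi_N(W\le N^{-1/2+\zeta})\to0$ in probability. The bound on $\alpha$ in (a) is strictly below $d/2$.

**Proof of Theorem 1.** In both cases Lemma 6 applies with some $k$ for which $\Lambda_k<L\alpha$. Let $\epsilon=N^{-1/2+\zeta}$, and suppose that $W\le\epsilon$ and $\|f-f^0\|_{L^1}\le\epsilon$. The mass and first moment of $\gamma f_F$ are smooth local coordinates for $(\gamma,F)$. So by Lemma 5, the $C_0$ largest components are within $O(\epsilon)$ of the true ones. This event has prior mass $O(\epsilon^{d_0+L\alpha})$, and Lemma 4 gives the conclusion for small $\zeta$. Finally, $2h_2<d(d+1)\le Ld$ because $|X|^2$ is constant. ∎

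## 4 Prior mass of a single overfitted cluster

We now show that, for large regular $L$, no configuration beats the two in Lemma 6. Fix a true component, with $\sigma$ as above, and constants $b,b_0>0$. Let $\nu_\alpha$ be the measure $w^{\alpha-1}dw\,d\theta$ on $(0,1]\times r_0\mathbb B$. We use the same symbol for its powers. Define
$$E_\ell(\epsilon)=\Big\{(w_i,\theta_i)_{i=0}^\ell:\ w_0\ge b_0,\ \Big\|\sum_iw_ie_{\theta_i}-b\Big\|_{L^1(\sigma)}\le\epsilon\Big\}.$$
In this section $L$ is large and $\delta$-regular, $m=m(L)$, $\alpha=\alpha_L$ and $\nu=\nu_\alpha$.

The surplus components generate a convex body. A large body makes it unlikely that their weights solve the moment equations, while a small body confines the components to a small set. We compare the two effects on a smooth chart of that set. Related comparisons between convex hulls and measures appear in the work of Gressman (2011, 2019) on determinant functionals and affine curvature.

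### 4.1 Preliminaries

Fix a small $\eta>0$. Write $x\lessapprox y$ if $x\lesssim\epsilon^{-K\eta}y$, where $K$ may depend on $L$ but not on $\eta$. The implied constant may depend on $\eta$. **In this section the letter $c$ denotes positive constants that depend only on $\mathcal V$ and $\delta$, and in particular not on $L$.**

We use two facts about families definable in the o-minimal structure $\mathbb R_{\rm an}$, which contains all semialgebraic sets and all analytic functions restricted to compact boxes.

- **(F1)** The number of isolated points of a fiber is uniformly bounded (van den Dries and Miller, 1996).
- **(F2)** For each $k$, every fiber with interior, in a bounded family of subsets of $\mathbb R^d$, is the union of the images of a uniformly bounded number of maps $(0,1)^d\to\mathbb R^d$ of uniformly bounded $C^k$ norm. This is the Yomdin–Gromov lemma in the form of Pila and Wilkie (2006, Section 5).

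John's ellipsoid theorem gives two facts about symmetric convex bodies.

- **(F3)** For a subspace $\mathcal J$, $|A|\asymp|A\cap\mathcal J|\,|\bar A|$, where $\bar A$ is the projection of $A$ onto $\mathcal J^\perp$.
- **(F4)** If $A'\subset A$ and $v\in A$, then $|A|\gtrsim\max(1,\|v\|_{A'})\,|A'|$.

Let $\Phi(\theta)$ be the orthogonal projection of $e_\theta$ onto $\mathcal P_m$ in $L^2(\sigma)$. For $q\in\mathcal P_m$, let $\Gamma_xq$ be the projection of $qe_x$. The operators $\Gamma_x$ are positive definite, uniformly for bounded $x$. For a unit vector $g\in R_j$, $j\le m$, define the linear functional $u_{x,g}=\langle g,\Gamma_x^{-1}\,\cdot\,\rangle$. Taylor's formula gives
$$u_{x,g}(\Phi(x+y))=\hat g(y)+O(|y|^{j+1}), \tag{5}$$
and this expansion may be differentiated in $y$.

By Lemma 1(a) and compactness, for each $y$ we can choose $g$ with $|\hat g(y)|\gtrsim|y|^j$. We take $r_0$ so small that such terms dominate the errors $O(|y|^{j+1})$ below whenever $|y|\le4r_0$. This choice does not depend on $\eta$.

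For $S\subset\mathcal P_m$, let $[S]$ be the closed symmetric convex hull of $S$ together with the ball of radius $\epsilon$.

**Lemma 7.** Let $\phi:\mathbb B\to2r_0\mathbb B$ be a polynomial map of bounded degree, let $\tau\le1$, and let $A'=[\tau\Phi(\phi(\mathbb B))]$. Then $\|\tau\,\partial^{\mathbf k}(\Phi\circ\phi)(0)\|_{A'}\lessapprox1$ for $|\mathbf k|\le m$.

**Proof of Lemma 7.** Let $u$ be a linear functional bounded by one on $A'$. The function $\tau\,u\circ\Phi\circ\phi$ is bounded by one on $\mathbb B$, and its $C^k$ norm is $O(1/\epsilon)$ for each fixed $k$. By the Landau–Kolmogorov interpolation inequality, its derivatives of order at most $m$ are $O(\epsilon^{-m/k})$. Take $k\ge m/\eta$. ∎

### 4.2 Geometry of a configuration

Fix a point of $E_L(\epsilon)$. Define
$$A=[w_i\Phi(\theta_i):1\le i\le L],\qquad \mathcal J=\operatorname{span}\{\Phi(\theta_0),\partial_1\Phi(\theta_0),\dots,\partial_d\Phi(\theta_0)\}=\Gamma_{\theta_0}\mathcal P_1 .$$
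For a body $A'\subset\mathcal P_m$ put $J(A')=|\overline{A'}|/\epsilon^{\dim\mathcal J^\perp}$ and
$$\nu(A')=\nu\{(w,\theta):w\Phi(\theta)\in A'\}=\frac1\alpha\int_{r_0\mathbb B}\min\big(1,\|\Phi(\theta)\|_{A'}^{-\alpha}\big)\,d\theta. \tag{6}$$

**Lemma 8.** There are a dyadic number $\tau$ with $\epsilon\lesssim\tau\le1$, and a polynomial map $\phi:\mathbb B\to2r_0\mathbb B$ of degree at most $\lceil1/\eta\rceil$, with the following properties. Write $x=\phi(0)$, $T=d\phi(0)$ and $\beta=\tau^\alpha|\det T|$, and use the notation (3).

(a) $\tau\Phi(\phi(\mathbb B))\subset O(1)A$.

(b) $\epsilon^\alpha\lesssim\nu(A)\lessapprox\beta$.

(c) The coefficients of $\phi-x$ are $O(s)$, and the least singular value of $d\phi$ is $\gtrsim\rho$ on $\mathbb B$.

**Proof of Lemma 8.** We have $\|\Phi(\theta)\|_A\lesssim1/\epsilon$, which gives the lower bound in (b). A dyadic decomposition of (6) gives $\tau$ such that $\nu(A)\lessapprox\tau^\alpha|S|$, where
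$$S=\{\theta\in r_0\mathbb B:\tau\Phi(\theta)\in A\}.$$
These sets form a definable family. By (F2), there is a map from the unit cube into $S$, of bounded $C^{\lceil1/\eta\rceil+1}$ norm, whose Jacobian at some point is $\gtrsim|S|$.

Replace this map by its Taylor polynomial of degree $\lceil1/\eta\rceil$ at that point. Restrict it to a ball of radius $\epsilon^\eta$ that lies inside the cube and within $O(\epsilon^\eta)$ of the point. The error is $O(\epsilon)$, so (a) holds. Rescale the ball to $\mathbb B$ and call the result $P$. Norms on polynomials of bounded degree are equivalent, so $\sup_{\mathbb B}|\det dP|\gtrapprox|S|$.

For polynomials of bounded degree, the supremum of a product is comparable to the product of the suprema. Hence at some point of $\frac12\mathbb B$, both $|\det dP|$ and $\|dP\|_2$ are comparable to their suprema on $\mathbb B$. Restrict $P$ to a ball of small constant radius around that point, and rescale again to get $\phi$. Then (b) holds, the coefficients of $\phi-x$ are $O(s)$, and $|\det d\phi|\asymp|\det T|$ on $\mathbb B$. The least singular value is therefore $\gtrsim|\det T|/s^{d-1}=\rho$. ∎

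**Lemma 9.** Let $0<\vartheta\le1$, let $\phi(\vartheta\mathbb B)\subset\Omega\subset\phi(\mathbb B)$, and let $A'=[\tau\Phi(\Omega)]$. Put
$$Y=\prod_{j=2}^m\prod_k\max(1,\tau s_{j,k}/\epsilon).$$
Then
$$J(A')\gtrapprox\vartheta^{Q_m+d}\,\kappa^{-d}\,Y\max\Big(1,\frac{\tau|\theta_0-x|^{m-1}}{\epsilon+\tau s^{m-1}}\Big).$$

**Proof of Lemma 9.** By the chain rule, $\Gamma_x^{-1}\partial^{\mathbf k}(\Phi\circ\phi)(0)$ equals $(T^TX)^{\mathbf k}$ plus a polynomial of lower degree. Apply Lemma 7 to $y\mapsto\phi(\vartheta y)$. Up to a factor $\gtrapprox1$, the image of $\Gamma_x^{-1}A'\cap\mathcal P_j$ in $R_j$ then contains an ellipsoid with semiaxes $\tau\vartheta^js_{j,k}$. It also contains a ball of radius $\asymp\epsilon$. Repeated use of (F3) gives
$$|A'|\gtrapprox\vartheta^{Q_m+d}\,\epsilon^{\dim\mathcal J^\perp}\,Y\,\tau\,(\epsilon+\tau s)^d\kappa^{-d}. \tag{7}$$

To bound the section $A'\cap\mathcal J$, put $y=\theta_0-x$. Use the $d$ functionals $u_{x,g}$ with $g$ in an orthonormal basis of $R_1$, and one more with $g\in R_j$, where $j=0$ or $j=m-1$. On $A'$, the first $d$ are $O(\epsilon+\tau s)$ and the last is $O(\epsilon+\tau s^j)$.

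Evaluate these functionals on $\Phi(\theta_0),\partial_1\Phi(\theta_0),\dots,\partial_d\Phi(\theta_0)$. By (5), the determinant is a fixed nonzero multiple of
$$\hat g(y)-y\cdot\nabla\hat g(y)+O(|y|^{j+1})=(1-j)\hat g(y)+O(|y|^{j+1}).$$
For a suitable $g\in R_j$ its absolute value is $\gtrsim|y|^j$. Hence
$$|A'\cap\mathcal J|\lesssim(\epsilon+\tau s)^d\min\Big(\tau,\frac{\epsilon+\tau s^{m-1}}{|y|^{m-1}}\Big).$$
Combine this with (7) and (F3). ∎

Define the *excess* of the configuration by
$$Z=\max\big(1,\ J(A)\,(\epsilon^\alpha/\beta)^L\big).$$
Relabel so that $\theta_1$ is the shortest of $\theta_1,\dots,\theta_L$, and put $\chi=\max(1,\rho/|\theta_1|)$. We ignore the null set where $\theta_1=0$. The next lemma controls the whole configuration by powers of $Z$.

**Lemma 10.** The following bounds hold.

(a) $J(A)\gtrapprox Z(\beta/\epsilon^\alpha)^L$, $\quad\kappa^{-d}Y\gtrsim(\beta/\epsilon^\alpha)^L$, $\quad$ and $\quad\kappa\lessapprox Z^{c/m^D}$.

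(b) $|x|\lessapprox\rho Z^{c/m}$, and $w_i|\theta_i|^j\lessapprox Z^c(\epsilon+\tau\rho^j)$ for $0\le i\le L$ and $2\le j\le m$.

(c) $w_i|\theta_i-x|^j\lessapprox Z^c\chi^2(\epsilon+\tau\rho^j)$ for $1\le i\le L$ and $0\le j\le m$.

(d) If $t<1$, then $\tau\rho^m/\epsilon$ and its reciprocal are $\lessapprox Z^K$, for some $K$ that depends on $L$ but not on $\eta$.

**Proof of Lemma 10.** Put
$$\xi_{j,k}=\log(\tau s_{j,k}/\epsilon),\qquad\bar\xi_j=\log(\tau\bar s^{\,j}/\epsilon),\qquad\Delta_j=\sum_k(\xi_{j,k}-\bar\xi_j).$$
By Lemma 2(a), $\Delta_j\ge0$. Definition 2 and the choice $\alpha=\alpha_L$ give exactly
$$L\log(\beta/\epsilon^\alpha)=\sum_{j=2}^{m-1}h_j\bar\xi_j+t\,h_m\bar\xi_m .$$
Therefore $\mathcal E=\log Y-L\log(\beta/\epsilon^\alpha)$ is a sum of nonnegative terms:
$$\mathcal E=\sum_{j=2}^{m-1}\Big(\Delta_j+\sum_k\xi_{j,k}^-\Big)+t\Delta_m+\sum_k\big(t\,\xi_{m,k}^-+(1-t)\,\xi_{m,k}^+\big). \tag{8}$$

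The terms with $j=m-1$ show that $-\bar\xi_{m-1}\le\mathcal E$. For the terms of degree $m$, let $\Sigma=\Delta_m+\sum_k|\xi_{m,k}|$. Then
$$\min(t,1-t)\,\Sigma\le\mathcal E,\qquad h_m|\bar\xi_m|\le\Sigma,\qquad\sum_k|\xi_{m,k}-\bar\xi_m|\le2\Sigma. \tag{9}$$
If $\delta\le t\le1-\delta$, then (9) and Lemma 2(b) give $\kappa^{cm^D}\lesssim e^{\mathcal E}$. On a sphere the same bound follows, for every $t$, from $\Delta_{m-1}\le\mathcal E$ and Lemma 2(c). For large $m$ it follows that $\kappa^{-d}e^{\mathcal E}\gtrsim e^{\mathcal E/2}$.

Let $A_1=[\tau\Phi(\phi(\mathbb B))]$, which is contained in $O(1)A$. Lemma 9 gives
$$J(A)\gtrsim J(A_1)\gtrapprox(\beta/\epsilon^\alpha)^L\,e^{\mathcal E/2}\max\Big(1,\frac{\tau|\theta_0-x|^{m-1}}{\epsilon+\tau s^{m-1}}\Big). \tag{10}$$
Thus $e^{\mathcal E}\lessapprox Z^2$, and (a) follows. So does (d), by (9). We also get $\epsilon\lessapprox Z^2\tau s^{m-1}$. Inserting this in (10), and using $s=\kappa\rho$, we obtain
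$$|\theta_0-x|+s\lessapprox\rho Z^{c/m},\qquad\epsilon\lessapprox Z^c\tau\rho^{m-1}. \tag{11}$$

By (10) and (F4), every element of $\bar A$ has $\bar A_1$-norm $\lessapprox Z$. The same holds for the projection of $\Phi(0)$, because $b\Phi(0)\in O(1)A+\mathcal J$ on $E_L(\epsilon)$. For $2\le j\le m$, the functionals $u_{\theta_0,g}$ with $g\in R_j$ vanish on $\mathcal J$. On $A_1$ they are $O(\epsilon+\tau(|\theta_0-x|+s)^j)$. Apply them to $w_i\Phi(\theta_i)$ and to $\Phi(0)$. By (5) and (11),
$$w_i|\theta_i-\theta_0|^j+|\theta_0|^j\lessapprox Z^c(\epsilon+\tau\rho^j).$$
Taking $j=m-1$ and using (11) gives $|\theta_0|\lessapprox\rho Z^{c/m}$. This proves (b).

Since $\rho\lesssim1$, (b) and (11) give $w_i|\theta_i|^2\lessapprox Z^c\tau\rho^2$. For $i\ge1$ this implies $w_i\lessapprox Z^c\chi^2\tau$ and $w_i|\theta_i|\lessapprox Z^c\chi\tau\rho$. Now (c) follows from (b) and $|\theta_i-x|^j\lesssim|\theta_i|^j+|x|^j$. ∎

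We next replace the chart by a body taken from a short list.

**Lemma 11.** Fix an integer $n_*\ge1$. For given $\tau$ and given dyadic sizes of $s$, $\kappa$ and $Z$, there is a list of $\lessapprox Z^{c_*/m}$ bodies, where $c_*$ depends only on $\mathcal V$, $\delta$ and $n_*$. Each body lies in a ball of radius $O(\tau)$. For every configuration with these sizes, some body $A_0$ in the list satisfies
$$A_0\subset O(1)A,\qquad|A|/|A_0|\lessapprox Z^{c+cm/n_*}\chi^{2d+2}. \tag{12}$$

**Proof of Lemma 11.** By Lemma 8(c), segments of length a small multiple of $\rho$ that start in $\phi(\frac12\mathbb B)$ lift through $\phi$. So $\phi(\mathbb B)$ contains the $3\rho'$-neighborhood of $\phi(\frac12\mathbb B)$, for some $\rho'\asymp\rho$.

Let $\psi$ be the Taylor polynomial of $\phi$ of degree $n_*$, with coefficients rounded to a grid whose mesh is a small multiple of $\rho'$. Then $|\phi-\psi|\le\rho'$ on $\vartheta\mathbb B$, for some $\vartheta\asymp\kappa^{-1/n_*}$ with $\vartheta\le1/2$. We may choose $\rho'$ and $\vartheta$ to depend only on the dyadic sizes.

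Let $\Omega$ be the $2\rho'$-neighborhood of $\psi(\vartheta\mathbb B)$, and let $A_0=[\tau\Phi(\Omega)]$. Then
$$\phi(\vartheta\mathbb B)\cup(x+\rho'\mathbb B)\subset\Omega\subset\phi(\mathbb B),$$
so $A_0\subset O(1)A$. By Lemma 10(b), the constant term of $\psi$ has $\lessapprox Z^{c/m}$ possible values. Each other scalar coefficient has $O(\kappa)\lessapprox Z^{c/m}$ possible values. This bounds the length of the list.

Since $Q_m\le cm^{D+1}$, Lemmas 9 and 10(a) give
$$|\bar A|/|\bar A_0|\lessapprox Z\vartheta^{-Q_m-d}\lessapprox Z^{1+cm/n_*}.$$
Apply Lemma 7 to $y\mapsto x+\rho'y$. It shows that $\Gamma_x^{-1}A_0$ contains a ball of $\mathcal P_j$ of radius $\gtrapprox\epsilon+\tau\rho^j$, for each $j\le m$. By (5), the $R_j$-component of $\Gamma_x^{-1}\Phi(\theta_i)$ is $O(|\theta_i-x|^j)$. So by Lemma 10(c), every element of $A$ has $A_0$-norm $\lessapprox Z^c\chi^2$. Hence
$$|A\cap\mathcal J|/|A_0\cap\mathcal J|\lessapprox(Z^c\chi^2)^{d+1},$$
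and (F3) gives (12). ∎

### 4.3 The mass estimate

**Theorem 2.** For each $\delta\in(0,1/2)$ there is $L_1=L_1(\mathcal V,\delta)$ with the following property. If $L\ge L_1$ is $\delta$-regular and $r_0$ is sufficiently small, then
$$\nu_{\alpha_L}(E_L(\epsilon))\le\epsilon^{d+1+\Lambda(L)-o(1)}\qquad(\epsilon\to0).$$
If also $t<1$, then for each $\zeta>0$ there is $\zeta'>0$ such that the part of $E_L(\epsilon)$ where
$$\max_{i\ge0}w_i|\theta_i|^m\ge\epsilon^{1-\zeta}\qquad\text{or}\qquad\min_{i\ge1}|\theta_i|^m\le\epsilon^{1+\zeta}$$
has measure $O(\epsilon^{d+1+\Lambda(L)+\zeta'})$.

**Proof of Theorem 2.** Divide $E_L(\epsilon)$ into classes according to $\tau$, the dyadic sizes of $s$, $\kappa$ and $Z$, and the body $A_0$. By Lemma 8(b), these four numbers lie between fixed powers of $\epsilon$, so their sizes take $\lessapprox1$ values. Relabeling costs a constant factor.

In one class, the surplus components $(w_i,\theta_i)_{i\ge1}$ lie in the set $\mathcal S$ defined by (12) and $\nu(A)\lessapprox\beta$. These conditions do not involve $(w_0,\theta_0)$. We enlarge their constants so that they persist when each weight changes by a factor of at most two.

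*Step 1: the measure of $\mathcal S$.* Let $A^{(i)}$ be the symmetric convex hull of $A_0$ and $w_1\Phi(\theta_1),\dots,w_i\Phi(\theta_i)$. Put
$$U_i=\max\big(1,\|w_i\Phi(\theta_i)\|_{A^{(i-1)}}\big).$$
On $\mathcal S$ we have $\nu(A^{(i)})\lessapprox\beta$, and $\prod_iU_i\lesssim|A|/|A_0|$ by (F4). Raise (12) to the power $2\alpha$, which is at most $c/m$. This gives
$$\nu(\mathcal S)\lessapprox Z^{c/m+c/n_*}\int\chi^{(4d+4)\alpha}\prod_{i=1}^LU_i^{-2\alpha}\,\mathbb I\big(\nu(A^{(i-1)})\lessapprox\beta\big)\,d\nu .$$

For every $\lambda>0$,
$$\int_0^1\max(1,w\lambda)^{-2\alpha}w^{\alpha-1}dw\le\frac2\alpha\min(1,\lambda^{-\alpha}).$$
By (6), integrating $U_i^{-2\alpha}$ over $(w_i,\theta_i)$ therefore gives at most $2\nu(A^{(i-1)})$. Integrate in the order $i=L,\dots,1$.

The factor $\chi$ matters only in the last integration, and only where $|\theta_1|\le\rho$. We have $\|\Phi(\theta_1)\|_{A_0}\gtrsim1/\tau$, and $(4d+4)\alpha\le d/2$ for large $m$. So for $\upsilon\le1$, the region $|\theta_1|\le\upsilon\rho$ contributes
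$$O(\tau^\alpha\rho^d\upsilon^{d/2})=O(\beta\upsilon^{d/2}). \tag{13}$$
Altogether,
$$\nu(\mathcal S)\lessapprox\beta^LZ^{c/m+c/n_*}. \tag{14}$$

*Step 2: the moment equations.* The volume of the symmetric convex hull of boundedly many vectors is comparable to their largest determinant. Hence
$$J(A)\asymp\max_{I\subset\{1,\dots,L\}}\epsilon^{-|I|}\Big|\Phi(\theta_0)\wedge\partial_1\Phi(\theta_0)\wedge\dots\wedge\partial_d\Phi(\theta_0)\wedge\bigwedge_{i\in I}w_i\Phi(\theta_i)\Big| .$$
Subdivide the class according to the maximizing $I$, and according to the $d+1+|I|$ coordinates of $\mathcal P_m$ that give the largest minor. Fix dyadic intervals $w_i\in(\omega_i/2,\omega_i]$ for $i\ge1$. Fix also $\theta_1,\dots,\theta_L$ and the surplus weights outside $I$.

Consider the map that sends $(w_0,\theta_0,(w_i)_{i\in I})$ to the chosen coordinates of $\sum_{i\ge0}w_i\Phi(\theta_i)$. On the class, its values lie in a ball of radius $O(\epsilon)$. Its Jacobian is $\gtrsim\epsilon^{|I|}J(A)/\prod_I\omega_i$, because $w_0\ge b_0$. By (F1), each value has boundedly many nonsingular preimages. The area formula and Lemma 10(a) show that these variables range over a set of volume
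$$\lessapprox\epsilon^{d+1}Z^{-1}(\epsilon^\alpha/\beta)^L\prod_{i\in I}\omega_i .$$

The density of $\nu$ is constant up to a bounded factor on each dyadic box. If the set just estimated is nonempty, then the whole box of weights, with the fixed $\theta_1,\dots,\theta_L$, lies in $\mathcal S$. Integrate over the fixed variables and sum over the boxes. By (14), the class has measure
$$\lessapprox\epsilon^{d+1}Z^{-1}(\epsilon^\alpha/\beta)^L\,\nu(\mathcal S)\lessapprox\epsilon^{d+1+\Lambda(L)}Z^{-1+c/m+c/n_*}.$$

*Step 3: summation.* Summing over $A_0$ costs a factor $\lessapprox Z^{c_*/m}$. Choose $n_*$ so that $c/n_*\le1/4$. Then choose $L_1$ so that $(c+c_*)/m\le1/4$. The configurations whose excess has size $Z$ then have measure
$$\lessapprox\epsilon^{d+1+\Lambda(L)}Z^{-1/2}.$$
Since $\eta$ is arbitrary, the first assertion follows.

For the second assertion, choose $\zeta_1$ small compared with $\zeta$, and then $\eta$ small compared with $\zeta_1$. The classes with $Z\ge\epsilon^{-\zeta_1}$ gain a positive power of $\epsilon$. In the other classes, Lemma 10(b) and (d) give $\max_iw_i|\theta_i|^m<\epsilon^{1-\zeta}$ and $\rho^m\ge\epsilon^{1+\zeta/2}$. If $|\theta_1|^m\le\epsilon^{1+\zeta}$, then (13) applies with $\upsilon=\epsilon^{\zeta/(2m)}$, and we again gain a positive power of $\epsilon$. ∎

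## 5 Model selection and hyperparameter selection

Theorem 2 concerns one value of $\alpha$ and one number of components. The other cases follow by comparison.

**Lemma 12.** Let $L'$ satisfy the hypotheses of Theorem 2, and put $\alpha'=\alpha_{L'}$. For $0\le\ell\le L'$ and $\alpha>0$,
$$\nu_\alpha(E_\ell(\epsilon))\le\epsilon^{d+1+\ell\min(\alpha,\alpha')-o(1)}.$$
The bound improves by the factor $\epsilon^{\zeta|\alpha-\alpha'|}$ on the following subsets:

(a) if $\alpha>\alpha'$, where some $w_i\le\epsilon^\zeta$;

(b) if $\alpha<\alpha'$, where some $w_i\ge\epsilon^{1-\zeta}$ with $i\ge1$.

**Proof of Lemma 12.** Appending $L'-\ell$ components of weight at most $\epsilon$ gives
$$\nu_{\alpha'}(E_{L'}(O(\epsilon)))\gtrsim\epsilon^{(L'-\ell)\alpha'}\nu_{\alpha'}(E_\ell(\epsilon)).$$
Together with Theorem 2, this proves the case $\alpha=\alpha'$. For $\alpha>\alpha'$, use $d\nu_\alpha/d\nu_{\alpha'}=\prod_iw_i^{\alpha-\alpha'}$.

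For $\alpha<\alpha'$, delete the components of weight at most $\epsilon$. Each has mass $O(\epsilon^\alpha)$, and what remains lies in $E_{\ell'}(O(\epsilon))$ for some $\ell'\le\ell$. For each remaining surplus component, $w_i^{\alpha-\alpha'}\le\epsilon^{\alpha-\alpha'}$. This improves by the stated factor if $w_i\ge\epsilon^{1-\zeta}$. ∎

**Theorem 3.** Let $\mathcal V$ be as in Definition 1, and let $0<\delta<1/2$. There is $L_0=L_0(\mathcal V,\delta)$ such that the following hold for every $\delta$-regular $L\ge L_0$, every true mixture and prior as in Section 3.1, and every $\zeta>0$.

(a) **Marginal likelihood.**
$$\log M_N=-\tfrac12\big(d_0+\min\{L\alpha,\Lambda(L)\}\big)\log N+o_P(\log N).$$

(b) **Emptying.** If $\alpha<\alpha_L$, then $\Pi_N(W\le N^{-1/2+\zeta})\to1$ in probability.

(c) **Splitting.** If $\alpha>\alpha_L$, then the posterior probability of the following event tends to one in probability. All $C$ weights exceed $N^{-\zeta}$, and $L+1$ of the $F_c$ lie within distance $\zeta$ of one and the same $F_a^0$. If moreover $t(L)<1$, then these $L+1$ parameters lie within $N^{-1/(2m)+\zeta}$ of $F_a^0$, and at least $L$ of them lie farther from it than $N^{-1/(2m)-\zeta}$, where $m=m(L)$.

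**Proof of Theorem 3.** Choose $L_0$ so that Theorem 2, with $\delta/2$ in place of $\delta$, applies to both $L$ and $L-1$. This is possible because $t$ changes in steps of $d/(mh_m)$, which tend to zero.

Suppose that $\|f-f^0\|_{L^1}\le\epsilon$, and pass to unnormalized weights by (4). By Lemma 5, the components in $I_\infty$ have weights $O(\epsilon)$, and each $I_a$ contains a component whose weight is bounded below. Give that component the index $0$ within its group. For $c\in I_a$ put
$$\theta_c=F_c-F_a^0,\qquad w_c=\frac{\gamma_c\,z(F_a^0)}{4z(F_c)},\qquad b=\frac{\pi_a^0}4 .$$
By Lemma 5, the group lies in $E_{\ell_a}(O(\epsilon))$, where $\ell_a=|I_a|-1$. Therefore
$$\Pi(\|f-f^0\|_{L^1}\le\epsilon)\lesssim\epsilon^{-1}\sum_{\ell_1+\dots+\ell_{C_0}+\ell_\infty=L}\epsilon^{\alpha\ell_\infty}\prod_a\nu_\alpha\big(E_{\ell_a}(O(\epsilon))\big). \tag{15}$$
By Lemma 12 with $L'=L$, the right side is at most $\epsilon^{d_0+L\min(\alpha,\alpha_L)-o(1)}$. Lemma 6 gives the matching lower bound, and Lemma 4 gives (a).

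By Lemma 4, an event is negligible under the posterior if its contribution to (15) at $\epsilon=\epsilon_N$ is smaller than this bound by a positive power of $\epsilon$.

If $W>N^{-1/2+\zeta}$, then some surplus component in some group has $w_i\ge\epsilon_N^{1-\zeta}$. So Lemma 12(b) gives (b).

Now let $\alpha>\alpha_L$. Lemma 12(a) excludes weights below $N^{-\zeta}$ within the groups. For the terms of (15) in which every $\ell_a\le L-1$, apply Lemma 12 with $L'=L-1$. These terms have exponent at least
$$d_0+L\min(\alpha,\alpha_{L-1})>d_0+\Lambda(L),$$
so they are negligible. Thus $I_\infty$ is empty and one group contains all the surplus components. Since $r_0$ may be arbitrarily small, this proves the first part of (c).

The distance bounds follow from the second assertion of Theorem 2, the inequality $\nu_\alpha\le\nu_{\alpha_L}$, and the lower bound on the weights. ∎

**Remark for Theorem 3.** The $\delta$-regular integers have density at least $1-2\delta$. Letting $\delta$ vary, the theorem covers a set of $L$ of density one. On spheres it covers all large $L$. For $L=0$, Lemmas 4–6 give $M_N=N^{-d_0/2+o_P(1)}$. So if the number of clusters has a prior of full support, then for the $L$ covered by the theorem, the posterior odds of $C_0+L$ against $C_0$ are
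$$N^{-\min\{L\alpha,\Lambda(L)\}/2+o_P(1)}.$$

**Theorem 4.** Let $\mathcal V$ be as in Definition 1. There are numbers $0<\underline\alpha_L\le\alpha_L$ with $\underline\alpha_L/\alpha_L\to1$ such that the following hold in the model of Section 3.1.

(a) For every $L\ge1$, the conclusion of Theorem 3(b) holds if $\alpha<\underline\alpha_L$. For all large $L$, it fails for some $\zeta>0$ if $\alpha>\alpha_L$.

(b) For all large $L$ and every $\alpha>0$,
$$L\min(\alpha,\underline\alpha_L)-o_P(1)\le-\frac{2\log M_N}{\log N}-d_0\le L\min(\alpha,\alpha_L)+o_P(1).$$
For fixed $\alpha$, both bounds are asymptotic to (2) as $L\to\infty$.

**Proof of Theorem 4.** Let $L'$ be the least integer $\ge L$ that satisfies the hypotheses of Theorem 2 with $\delta=1/4$, and put $\underline\alpha_L=\alpha_{L'}$. For large $L$ we have $m(L')\le m(L)+1$. Hence $L'/L\to1$, and $\underline\alpha_L/\alpha_L\to1$ by (2). Lemma 12 and (15), used with this $L'$, give the emptying statement and the left inequality exactly as in the proof of Theorem 3. Theorem 1(b) gives the failure of emptying. Lemmas 4 and 6 give the right inequality. ∎

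## 6 Discussions and Future directions

In the families studied here, a suitably arranged cloud of components reproduces a single cluster to high order. Each additional component allows a wider cloud, so the cost of one more component tends to zero. For a sparse mixture with a generous number of components, the Dirichlet parameter must therefore decrease with that number. The choice $\alpha=1/C$ empties the surplus for fixed $C_0$ and all large $C$, by Theorem 4 and (2).

Several questions remain open. Our $L_0$ is not explicit, and for small $L$ we have only one-sided results. Away from spheres, we do not know whether (1) gives the exact answer when $t(L)$ is very close to $0$ or $1$. The argument for spheres does not carry over to $\mathcal V_{3,2}$, because $GL(2)$ acts on $R$ there and Lemma 2(c) is then false. We have not described the posterior at $\alpha=\alpha_L$ or the lower order terms of $\log M_N$. Data-dependent priors, deviance criteria and reducible families such as the Fisher–Bingham distribution also lie outside the present results.
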